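# Shapley-Based Influence Attribution: Near-Linear Time up to Three Steps, and Barriers Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

When several seed users start a cascade, Shapley values divide its expected reach among them before it runs. Shen, Gilad and Roy showed that, under the independent cascade model, these values can be computed in polynomial time for one step of propagation and are #P-hard for $K\ge2$ steps. We show that the boundary for approximation lies elsewhere.

On a network of size $N$ with $K\le3$, we estimate every seed's value to relative error $\varepsilon$ in total time $\tilde O(N/\varepsilon^2)$. Doing so for $K=4$, or for unrestricted cascades, would detect triangles in $\nu$-vertex graphs in time $\nu^{2+o(1)}$. For every fixed $K$ we give an $\tilde O(N^2/\varepsilon^2)$ algorithm. Its exponent is optimal for all $K\ge5$ under the Orthogonal Vectors hypothesis, even for constant-factor approximation. We also strengthen the #P-hardness theorem to networks in which all edges have one fixed probability.

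## 1 Introduction

A campaign on a social platform starts from a set of *seed nodes* and spreads at random along the edges of the network [13]. The seeds are often paid in advance, and their audiences overlap. Shen, Gilad and Roy [22] formalized the resulting problem as *ex-ante influence attribution*: compute each seed's Shapley value in the game whose payoff is the expected number of non-seed nodes reached. They proved a boundary for exact computation. One step of propagation takes $O(|V||T|^3)$ time for seed set $T$, while two or more steps are #P-hard.

Since a payment only needs to be accurate to a small percentage, we ask: **how fast can we estimate the value of every seed to a small relative error?**

Write $n=|V|$ and $N=|V|+|E|$. The two estimators proposed in [22] leave this question open. ApproxLiveEdge achieves additive error $\varepsilon$ in time $\tilde O(n^2|T||E|/\varepsilon^2)$. ApproxRRset guarantees relative error only for values of at least 1, and it can take quadratic time already for two steps. For example, let $\ell$ seeds point to a hub with $\ell$ followers, with all probabilities 1. The algorithm then draws $\Omega(\ell)$ reverse reachable sets, each containing all $\ell$ seeds.

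**Termination models.** As in [22], propagation either stops after $K$ steps (*$K$-steps* termination) or runs until it dies out (*Complete* termination).

**Our contributions.** Table 1 summarizes the approximation results.

- For $K\le3$, we approximate all Shapley values in near-linear total time (**Section 4**). This includes the #P-hard cases $K=2$ and $K=3$.
- We reduce triangle detection to constant-factor approximation for $K\ge4$ and for Complete termination. For $K\ge5$, the Orthogonal Vectors hypothesis (OVH) rules out truly subquadratic time. It also rules out near-linear time for the factor $N^{0.49}$ (**Section 5**).
- We prove that exact computation is #P-hard for every $K\ge2$ and every fixed rational edge probability in $(0,1)$. The reduction in [22] uses probabilities that vary with the instance (**Section 5**).
- For every fixed $K$, we give an algorithm whose running time meets the quadratic lower bound. We also give a relative-error algorithm for Complete termination (**Section 6**).

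**Table 1.** Expected time for relative error $\varepsilon$ on all seeds. Here $\kappa\le\sqrt N$ bounds the ratio of edges to nodes in every subgraph. The theorems specify the hidden logarithms.

| Termination | Time | Barrier |
|---|---|---|
| $K\le3$ | $\tilde O(N/\varepsilon^2)$ (Thm. 1) | reading the input |
| $K=4$ | $\tilde O(nN/\varepsilon^2)$ (Thm. 4) | triangle detection (Thm. 2) |
| fixed $K\ge5$ | $\tilde O(nN/\varepsilon^2)$ (Thm. 4) | $N^{2-o(1)}$ under OVH (Thm. 2) |
| Complete | $\tilde O(\kappa\lvert T\rvert n/\varepsilon^2)$ (Prop. 1) | triangle detection (Thm. 2) |

## 2 Related Work

**Shapley values for influence.** The model and the credit-splitting identity below are from [22]. That paper builds on Chen and Teng [5], who estimate Shapley centrality with reverse reachable sets [4]. The near-linear variant in [5] measures error against the largest single-node influence. Single-step attribution decomposes into product games, which have fast quadrature algorithms [15], but this product structure is lost at two steps.

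**Influence estimation and reliability.** Cohen's random ranks [6] estimate reachability in a fixed graph, and [7] extends them to a collection of sampled graphs. Sadeh, Cohen and Kaplan [21] bound the variance of step-limited cascades. Nguyen et al. [16] estimate the outward influence of one seed set by conditioning on a nonempty cascade, an idea we also use. Požar [19] computes heuristic estimates of all marginal gains in linear time.

Feng, Fu and Guo [9] approximate two-terminal reliability in time $\tilde O(n|E|/\varepsilon^2)$. Section 6 reuses pools of samples as in [2, 9], and analyzes them with a martingale of the kind used in [9]. Attribution has an extra difficulty, because a seed's value may come mostly from rare outcomes in which the other seeds fail.

**Fine-grained complexity.** OVH asserts that, for every $\beta>0$, no randomized algorithm decides in time $\nu^{2-\beta}\mathrm{poly}(d)$ whether two sets of $\nu$ vectors in $\{0,1\}^d$ contain an orthogonal pair [10]. Recent preprints announce refutations of other standard hypotheses, including 3SUM, APSP and ETH [1, 17]. We use none of those, and we state our lower bounds as reductions. We know of no refutation of OVH and of no $\nu^{2+o(1)}$ algorithm for triangle detection.

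## 3 Preliminaries

### 3.1 Network and Independent Cascade Model

The input is a simple directed graph $G=(V,E)$, probabilities $p:E\to(0,1]$ with minimum $p_{\min}$, and a set $T$ of $k$ seeds. Edges entering seeds do not affect the game of [22], so we delete them.

A *live-edge graph* $g$ contains each edge $e$ independently with probability $p_e$. An edge is *sure* if $p_e=1$. Let $B_g(v)$ be the set of seeds with a path of at most $K$ edges to $v$ in $g$. Complete termination is the case $K=\infty$.

### 3.2 Shapley Values for Influence Diffusion

The value of $S\subseteq T$ is $U(S)=\sum_{v\notin T}\Pr[S\cap B_g(v)\ne\emptyset]$. The Shapley value $\mathrm{Shap}(t)$ is the expected increase in $U$ when $t$ joins its predecessors in a uniformly random order of $T$.

Each member of $B_g(v)$ is equally likely to come first. Give the seeds independent *ranks* $r_s$, exponentially distributed with mean 1. The minimum of $j$ ranks has mean $1/j$, so

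$$\mathrm{Shap}(t)=\sum_{v\notin T}\mathbb E\Big[\frac{\mathbf 1\{t\in B_g(v)\}}{|B_g(v)|}\Big]=\sum_{v\notin T}\mathbb E\Big[\mathbf 1\{t\in B_g(v)\}\min_{s\in B_g(v)}r_s\Big].\tag{1}$$

In particular,

$$U(\{t\})/k\le\mathrm{Shap}(t)\le U(\{t\}).\tag{2}$$

For $\varepsilon,\delta\in(0,1/2)$, a *relative $(\varepsilon,\delta)$-approximation* returns estimates that, with probability at least $1-\delta$, lie in $(1\pm\varepsilon)\mathrm{Shap}(t)$ for all $t\in T$ simultaneously.

**Estimators.** A random variable $Y\ge0$ is a *$c$-estimator* of $\mu$ if $\mathbb EY=\mu$ and $\|Y\|_2:=(\mathbb EY^2)^{1/2}\le c\mu$. We use three standard rules.

1. Nonnegative combinations of $c$-estimators are $c$-estimators, whatever their dependence. This is Minkowski's inequality.
2. If $X$ is a $c$-estimator of $\mu$, and $Y$ is conditionally a $c'$-estimator of $X$, then $Y$ is a $cc'$-estimator of $\mu$.
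3. If $\|Y\|_2\le c\mu$, a median of means of $O(c^2\varepsilon^{-2}\log(1/\delta))$ independent copies is within $\varepsilon\mu$ of $\mathbb EY$ with probability at least $1-\delta$.

We also use Harris's inequality: increasing functions of independent variables are nonnegatively correlated.

**Computational model.** Real arithmetic, logarithms, exponentials and uniform draws have unit cost. For a list of independent events, we store products of their failure probabilities in a balanced tree. The first event that occurs in a given range can then be drawn in $O(\log N)$ time, also conditionally on there being one.

## 4 Three-Step Termination: Near-Linear Time

**Theorem 1.** *For $K\le3$, a relative $(\varepsilon,\delta)$-approximation can be computed in expected time*
$$N\varepsilon^{-2}\,\mathrm{polylog}\big(N/(\varepsilon\delta p_{\min})\big).$$

The algorithm turns the competition between seeds into weights on the targets, and then estimates all weighted influences together. We describe the steps here and prove them in Appendix A.

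**Layering.** A *layered network* has layers $T,V_1,V_2,V_3$, with edges only from each layer to the next. We write $X\to v$ if a live path leads from $X$ to $v$.

**Lemma 1.** *For $K\le3$, one can build in time $O(N)$ a layered network in which $V_3$ is a copy of $V\setminus T$, and the set of seeds reaching the copy of $v$ is distributed as $B_g(v)$. At most $N$ edges enter $V_3$.*

By (1), we may work in this network and count only $V_3$.

**Fixing the competitors' first step.** For $A\subseteq V_1$, let
$$F_t(A)=\sum_{v\in V_3}\Pr[t\to v,\ A\not\to v].$$
Draw the ranks and one sample $g_0$ of the edges leaving $T$. Let $A_x$ be the set of out-neighbors in $g_0$ of seeds with rank at most $x$. This one sample serves all seeds.

**Lemma 2.** *For every $t\in T$, $Z_t=\int_0^{r_t}F_t(A_x)\,dx$ is a 4-estimator of $\mathrm{Shap}(t)$.*

**Removing the competitors.** They now have only two steps left, so their effect can be computed exactly. For $b\in V_2$ and $v\in V_3$, put

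$$\alpha_b=1-\prod_{a\in A}(1-p_{ab}),\qquad w_v=\prod_b(1-\alpha_bp_{bv}),\qquad p'_{bv}=\frac{(1-\alpha_b)p_{bv}}{1-\alpha_bp_{bv}}.$$

Absent edges have probability 0, and $0/0=0$.

**Lemma 3.** *Delete $A$ and give the last layer of edges the probabilities $p'$. Then $F_t(A)$ equals $\sum_vw_v\Pr[t\to v]$ in the new network.*

**Weighted influence.** For a subset $X$ of one layer, let $f(X)=\sum_vw_v\Pr[X\to v]$. Plain simulation can have large variance because an unlikely edge may lead to a valuable node. We remove this variance by stratifying on the most valuable node reached in each layer.

**Lemma 4.** *Suppose all nonzero weights and probabilities lie in $[\zeta,1]$. After a preprocessing step that fails with probability at most $\delta'$, one can produce 98-estimators of $f(\{t\})$ for all $t\in T$. The total expected time is $N\,\mathrm{polylog}(N/(\zeta\delta'))$.*

**Algorithm.** One trial draws the ranks and $g_0$. Let $r_{\min}$ be the least rank. Cover $[0,\max_sr_s)$ by the intervals $J_0=[0,r_{\min})$ and $J_i=[2^{i-1}r_{\min},2^ir_{\min})$ for $i\ge1$. Draw $x_i$ uniformly from each $J_i$.

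For each $i$, apply Lemma 3 to $A_{x_i}$. Replace by zero all $w_v$ and $p'_{bv}$ below $\zeta=\varepsilon p_{\min}/(4Nk)$, and obtain estimates $\widehat F_{t,i}$ from Lemma 4. The trial returns

$$Y_t=\sum_i|J_i|\,\mathbf 1\{x_i<r_t\}\,\widehat F_{t,i}.\tag{3}$$

The output is a median of means of $O(\varepsilon^{-2}\log(k/\delta))$ trials.

**Complexity analysis.** The expected number of intervals is at most $2+\mathbb E\log_2(\max_sr_s/r_{\min})=O(\log 2k)$. Each interval costs $O(N)$ for reweighting, plus one call to Lemma 4. This gives the stated running time.

## 5 Hardness

An algorithm has *factor* $\rho$ if, with probability at least $2/3$, all its estimates lie in $[\mathrm{Shap}(t)/\rho,\ \rho\,\mathrm{Shap}(t)]$.

**Theorem 2.**

*(a) Fix $K\ge4$, or consider Complete termination. A constant-factor algorithm with time $O(N^a)$, $a\ge1$, yields triangle detection in $\nu$-vertex graphs in time $O(\nu^{2a})$.*

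*(b) Fix a finite $K\ge5$, and constants $c\ge1$, $0\le\gamma<1/2$ and $\beta>0$. An algorithm with factor $cN^\gamma$ and time $O(N^{2-2\gamma-\beta})$ refutes OVH.*

By (2), the estimate $U(\{t\})/\sqrt k$ ignores all overlap and has factor at most $\sqrt N$. Under OVH, no near-linear algorithm improves polynomially on this worst-case factor once $K\ge5$.

**Graph construction.** Let $H$ be a directed graph whose weak components have at most $\lambda$ nodes, and let $X\subseteq V(H)$. Make all edges of $H$ sure. Add a hub $o$ and $D$ *decoy* seeds with sure edges to $o$. For each $x\in X$, add

- a seed $t_x$ and a node $u_x$, with sure edges $(t_x,u_x)$ and $(o,u_x)$;
- a *gate* edge $(u_x,x)$ with probability $1/\lambda$.

The decoys follow one step behind $t_x$. They dilute all its credit except what it earns at the last step.

**Lemma 5.** *Let $K\ge4$ be finite. If some node of $H$ is at distance exactly $K-2$ from $x$, then $\mathrm{Shap}(t_x)\ge1/(e\lambda)$. Otherwise $\mathrm{Shap}(t_x)\le2/D$.*

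Thus factor $\rho$ distinguishes the two cases when $D\ge6\rho^2\lambda$. Both triangles and orthogonal pairs can be encoded by such distances. Complete termination needs a separate construction.

**Exact computation.** The hardness theorem of [22] also holds in the uniform model.

**Theorem 3.** *Fix a rational $p\in(0,1)$. For every $K\ge2$ and for Complete termination, computing $\mathrm{Shap}(t)$ is #P-hard on networks whose edges all have probability $p$.*

Appendix B contains the proofs for this section.

## 6 Approximation Algorithms for Longer Cascades

### 6.1 Any Fixed Number of Steps

**Theorem 4.** *For $K$-steps termination, a relative $(\varepsilon,\delta)$-approximation can be computed in expected time*
$$nN\varepsilon^{-2}\big(K\log(N/(\varepsilon\delta))\big)^{O(K)}.$$

Inequality (2) suggests taking about $k$ importance samples for each seed. Searching a new live-edge graph for each of them would cost $k^2N$. We instead assemble many live-edge graphs from a few preprocessed pieces. Proofs are in Appendix C.

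**Recombining samples.** Let $L=\lceil CK^2\ln(N/(\varepsilon\delta))\rceil$ for a large absolute constant $C$. A *piece* contains each edge $e$ independently with probability
$$q_e=1-(1-p_e)^{1/L}\ge p_e/L.$$
Draw an $L\times L$ array of independent pieces. A *hybrid* is the union of one piece from each row, so it is distributed as a live-edge graph.

Averaging over all $L^L$ hybrids is a product-form estimator in the sense of [14]. The next lemma shows that these $L^2$ pieces capture even polynomially small probabilities that no short path is live.

**Lemma 6.** *Let $\mathcal D$ be a family of edge sets, each of size at most $K$. Let $\chi(g)$ indicate that $g$ contains no member of $\mathcal D$, let $u=\mathbb E\chi(g)$, and let $\bar\chi$ be the average of $\chi$ over all hybrids. Then*
$$\mathbb E\bar\chi=u,\qquad\mathbb E\bar\chi^2\le e\,u(u+\eta),\qquad\text{where }\eta=8e^{-L/(32K)}.$$

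**Charging to a first path.** Following Karp, Luby and Madras [12], we charge each activation to one witness. Order walks by length, and then lexicographically by their node sequences. A walk $P$ is *first in* an edge set $h$ if $h\cup P$ contains no smaller walk with the same ends. Such a walk is a simple path, and its subpaths are first in every subset of $h$.

Let $p(P)=\prod_{e\in P}p_e$. For a walk $P$ from a seed to $v$ with $1\le|P|\le K$, put
$$\phi(P,g)=\mathbf 1\{P\text{ is first in }g\}\min_{s\in B_{g\cup P}(v)}r_s.$$
Conditioning on $P$ being live replaces $g$ by $g\cup P$. Hence (1) becomes

$$\mathrm{Shap}(t)=\sum_{P\text{ from }t,\ 1\le|P|\le K}p(P)\,\mathbb E\phi(P,g).\tag{4}$$

Let $\mathcal F$ consist of the paths with at most $K$ edges that are first in at least one piece of every row. This family is closed under subpaths. If $P\notin\mathcal F$, then $\phi(P,g)=0$ for every hybrid $g$.

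A short path needs only a few pieces. We can therefore precompute shortest paths in a small family of subgraphs, much as in [23].

**Lemma 7.** *Given the array and ranks, after $nNL^{O(K)}$ preprocessing one can test $P\in\mathcal F$, and evaluate $\phi(P,g)$ for a hybrid $g$, in time $L^{O(K)}$.*

**Algorithm.** Write $\pi_j(a,b)=\Pr[\mathrm{dist}_g(a,b)\le j]$ and $\sigma_j(a)=\sum_{b\notin T}\pi_j(a,b)$, and let $\Gamma=2L^{K+1}$.

- **Phase 0: Scales.** For all non-seeds $a$ and $0\le j<K$, compute $\hat\sigma_j(a)$ within a factor 2 of $\sigma_j(a)$. Set $\theta_j(a)=\hat\sigma_j(a)/(\Gamma k)$.
- **Phase 1: Pieces.** Draw the ranks and the array, and apply Lemma 7.
- **Phase 2: Pools.** For $j=0,\dots,K-1$ and each non-seed $a$, build a multiset $\Lambda_j(a)$ of paths from $a$, each carrying weight $\theta_j(a)$. The zero-length path at $a$ is a *candidate* of weight 1. If $j\ge1$, each edge $(a,b)$ and each entry $P$ of $\Lambda_{j-1}(b)$ with $aP\in\mathcal F$ give a candidate $aP$ of weight $p_{ab}\theta_{j-1}(b)$. For a candidate of weight $\omega$, independently round $\omega/\theta_j(a)$ to an adjacent integer, preserving its mean, and insert that many copies.
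- **Phase 3: Evaluation.** For each seed $t$, form level-$K$ candidates in the same way, omitting the zero-length path. Return $Y_t=\sum_{(P,\omega)}\omega\,\phi(P,g)$, with an independent uniform hybrid $g$ for each candidate.

Phase 0 runs once. The output is a median of means of $O(K\varepsilon^{-2}\log(k/\delta))$ trials of Phases 1–3.

### 6.2 Complete Termination

Without a deadline, the nodes reached by earlier seeds can simply be deleted. Sharing these deletions among the seeds gives the following bound.

**Proposition 1.** *Suppose every subgraph of $G$ has at most $\kappa$ times as many edges as nodes, where $\kappa\ge1$. For Complete termination, a relative $(\varepsilon,\delta)$-approximation can be computed in time $\kappa kn\varepsilon^{-2}\,\mathrm{polylog}(N/(\varepsilon\delta))$. One can always take $\kappa=\sqrt N$.*

## 7 Conclusion

Exact attribution becomes hard at two steps, but relative approximation takes near-linear time through three. A barrier from triangle detection appears at four steps. For every fixed $K\ge5$, the optimal exponent of $N$ is 2 under OVH. We have not determined the optimal exponent for $K=4$ or for Complete termination. The results are asymptotic, and we have not evaluated the algorithms experimentally.

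## References

1. J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.
2. M. Arenas, L. A. Croquevielle, R. Jayaram and C. Riveros. #NFA admits an FPRAS. *J. ACM*, 2021.
3. K. Beyer, P. J. Haas, B. Reinwald, Y. Sismanis and R. Gemulla. On synopses for distinct-value estimation under multiset operations. *SIGMOD*, 2007.
4. C. Borgs, M. Brautbar, J. Chayes and B. Lucier. Maximizing social influence in nearly optimal time. *SODA*, 2014.
5. W. Chen and S.-H. Teng. Interplay between social influence and network centrality. *WWW*, 2017. arXiv:1602.03780.
6. E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *JCSS*, 1997.
7. E. Cohen, D. Delling, T. Pajor and R. F. Werneck. Sketch-based influence maximization and computation. *CIKM*, 2014.
8. P. Dagum, R. Karp, M. Luby and S. Ross. An optimal algorithm for Monte Carlo estimation. *SIAM J. Comput.*, 2000.
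9. W. Feng, Y. Fu and H. Guo. Approximating two-terminal network reliability. arXiv:2608.02523, 2026.
10. J. Gao, R. Impagliazzo, A. Kolokolova and R. Williams. Completeness for first-order properties on sparse structures with algorithmic applications. *SODA*, 2017.
11. C. Greenhill. The complexity of counting colourings and independent sets in sparse graphs and hypergraphs. *Computational Complexity*, 2000.
12. R. Karp, M. Luby and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms*, 1989.
13. D. Kempe, J. Kleinberg and É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.
14. J. Kuntz, F. R. Crucinio and A. M. Johansen. Product-form estimators: exploiting independence to scale up Monte Carlo. *Statistics and Computing*, 2022.
15. M. Mohammadi, G. Reznikov, P. Sinitcyn, K. Muandet and S. L. Chau. QuadraSHAP: ε-exact Shapley values for product games in logarithmic parallel time. arXiv:2605.05870, 2026.
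16. H. T. Nguyen, T. P. Nguyen, T. Vu and T. N. Dinh. Outward influence and cascade size estimation in billion-scale networks. arXiv:1704.04794, 2017.
17. OpenAI. The Exponential Time Hypothesis is false. Preprint, github.com/openai/math, October 2026.
18. G. Owen. Multilinear extensions of games. *Management Science*, 1972.
19. M. Požar. Highly scalable influence maximization: all marginal gain estimates for the cost of one. arXiv:2611.36498, 2026.
20. L. Roditty and V. Vassilevska Williams. Fast approximation algorithms for the diameter and radius of sparse graphs. *STOC*, 2013.
21. G. Sadeh, E. Cohen and H. Kaplan. Sample complexity bounds for influence maximization. arXiv:1907.13301, 2019.
22. F. Shen, A. Gilad and S. Roy. Efficient Shapley-based influence attribution in social networks. *KDD*, 2026. arXiv:2605.28086.
23. O. Weimann and R. Yuster. Replacement paths and distance sensitivity oracles via fast matrix multiplication. *ACM Trans. Algorithms*, 2013.

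## A Details From Section 4

### A.1 Proof of Lemma 1

Each non-seed $a$ has copies $a_1\in V_1$, $a_2,a'\in V_2$ and $a_3\in V_3$. Copied edges keep their probabilities.

- Copy each seed edge $(t,a)$ as $(t,a_1)$, and add sure edges $(a_1,a')$ and $(a',a_3)$.
- If $K\ge2$, add sure edges $(a_1,a_2)$, and copy each edge $(b,v)$ between non-seeds as $(b_2,v_3)$.
- If $K=3$, also copy each edge $(a,b)$ between non-seeds as $(a_1,b_2)$.

Paths from $T$ to $v_3$ represent exactly the walks from $T$ to $v$ with at most $K$ edges. They use last-layer copies only of edges with head $v$, and middle-layer copies only of edges with another head. Together they involve at most one copy of each original edge. Coupling that copy with the original proves the lemma. ∎

### A.2 Proof of Lemma 2

Let $g$ be the live-edge graph in the definition of $F_t$, independent of $g_0$ and the ranks. Then
$$Z_t=\sum_v\mathbb E_g[\mathbf 1\{t\to v\}X_{g,v}],\qquad X_{g,v}=\int_0^{r_t}\mathbf 1\{A_x\not\to v\}\,dx.$$

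Let $Q$ count the seeds $s\ne t$ with a $g_0$-edge to a node that reaches $v$ in $g$. The variable $X_{g,v}$ is the least rank among these seeds and $t$, so it is exponential with rate $1+Q$ given $g,g_0$. In (1) we may take the other seeds' edges from $g_0$. This shows that $\mathbb EZ_t=\mathrm{Shap}(t)$.

Now fix $g$ and $v$. Then $Q$ is a sum of independent indicators, say with mean $\mu$. Jensen's inequality gives $\mathbb EX_{g,v}\ge1/(1+\mu)$. Since $\mathbb E(1-z)^Q\le e^{-\mu z}$,

$$\mathbb EX_{g,v}^2=\mathbb E\frac2{(1+Q)^2}\le\mathbb E\frac4{(Q+1)(Q+2)}=4\int_0^1z\,\mathbb E(1-z)^Q\,dz\le4\min\{\tfrac12,\mu^{-2}\}.$$

We have $(1+\mu)^2\min\{1/2,\mu^{-2}\}<3$, so $\|X_{g,v}\|_2\le4\,\mathbb EX_{g,v}$. Rule 1 completes the proof. ∎

### A.3 Proof of Lemma 3

Condition on the set $C$ of live out-neighbors of $t$ outside $A$, and put $\beta_b=\Pr[C\to b]$. Different nodes $b\in V_2$ involve disjoint sets of edges. Hence $\Pr[A\not\to v]=w_v$, and

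$$\Pr[A\cup C\not\to v]=\prod_b\big(1-p_{bv}(\alpha_b+(1-\alpha_b)\beta_b)\big)=w_v\prod_b(1-p'_{bv}\beta_b).$$

The difference is $w_v$ times the probability that $C\to v$ in the new network. Sum over $v$ and average over $C$. ∎

### A.4 Proof of Lemma 4

On each layer, $f$ is an average of weighted coverage functions. It is therefore monotone and submodular, with $f(\emptyset)=0$.

Delete the nodes of $V_1\cup V_2$ that have no path to a positive weight. Each remaining node $a$ of these layers will get an integer *class* $j$ with $2^j\le f(\{a\})\le2^{j+2}$. Since $\zeta^3\le f(\{a\})\le n$, there are $O(\log(N/\zeta))$ classes. Classes in $V_2$ are computed directly, and those in $V_1$ are found in Step 3.

**Claim.** *Let $X$ be a random subset of $V_1$ or of $V_2$ with independent memberships. Let $\mathcal E_j$ be the event that the highest class in $X$ is $j$. Conditionally on $\mathcal E_j$, $f(X)$ is a 7-estimator of its mean.*

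*Proof.* Let $X'$ be the unconditioned restriction of $X$ to classes at most $j$. Put $\mu=\mathbb Ef(X')$ and $\beta=2^{j+2}$. The differences $f(X')-f(X'\setminus\{a\})$ lie in $[0,\beta]$, and by submodularity their sum is at most $f(X')$. The Efron–Stein inequality gives
$$\mathrm{Var}f(X')\le\sum_a\mathbb E\big(f(X')-f(X'\setminus\{a\})\big)^2\le\beta\mu.$$
Hence $\|f(X')\|_2\le\mu+\beta/2$.

Given $\mathcal E_j$, the set $X$ is distributed as $X'$ conditioned to meet class $j$. Its mean value is at least $2^j$, and it is at least $\mu$ by Harris's inequality. Given also its first element $a$ of class $j$, it can be coupled to lie in $X'\cup\{a\}$. So the conditional norm of $f(X)$ is at most $\mu+3\beta/2=\mu+6\cdot2^j$. ∎

**Step 1: Sketches for $V_2$.** For each class $j$, every $v\in V_3$ independently issues a Poisson number of tokens with mean $2^{-j}w_v$. Each token is given, independently, to each node $b$ of class at most $j$ with probability $p_{bv}$.

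Suppose $X\subseteq V_2$ has highest class $j$. The number $Q$ of distinct tokens held by $X$ is Poisson with mean $2^{-j}f(X)\ge1$. Thus $2^jQ$ is a $\sqrt2$-estimator of $f(X)$.

We generate only the tokens that have a holder. The numbers of tokens of $v$ with first holder $b$ are independent Poisson variables with means
$$2^{-j}w_vp_{bv}\prod_{b'<b}(1-p_{b'v})\le4,$$
where $b,b'$ range over nodes of class at most $j$. Later holders are drawn in $O(\log N)$ time each. Every node holds at most four tokens in expectation, so one class costs $O(N\log N)$ expected time.

Label the tokens uniformly in $[0,1]$. The *sketch* of a set consists of its three smallest distinct labels, or all its labels if there are fewer. Two sketches merge in constant time. As in [3], estimate $Q$ exactly if $Q<3$, and otherwise by $2/z$, where $z$ is the third smallest label. Since $z\sim\mathrm{Beta}(3,Q-2)$, this estimate has mean $Q$ and second moment $2Q(Q-1)$. The sketch therefore gives a 2-estimator of $f(X)$.

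**Step 2: Queries on $V_1$.** For each $a\in V_1$ and class $j$, draw three sets, independently of each other and of the tokens:

- $X_a^<$, the live out-neighbors of $a$ of class below $j$;
- $X_a^=$, the live out-neighbors of class $j$;
- $X_a^+$, the live out-neighbors of class $j$ conditioned on there being one, when this is possible.

Store their class-$j$ sketches. Also store the probabilities that $a$ has no live edge into class $j$, and none into higher classes.

For a query $C\subseteq V_1$, let $X$ be its set of live out-neighbors. This set has independent memberships, and $f(C)=\mathbb Ef(X)$. For each $j$, compute $\Pr[\mathcal E_j]$ from the stored probabilities. If it is positive, draw the first $a^*\in C$ with a live edge into class $j$, conditioned on its existence. Then
$$\bigcup_{a\in C}X_a^<\ \cup\ X_{a^*}^+\ \cup\bigcup_{a\in C,\ a>a^*}X_a^=$$
has the law of $X$ given $\mathcal E_j$.

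Merge the sketches, apply Step 1, multiply by $\Pr[\mathcal E_j]$, and sum over $j$. By the Claim and Rules 1 and 2, the result is a 14-estimator of $f(C)$. The query takes $O(|C|)$ time per class.

**Step 3: Seeds.** In preprocessing, build $O(\log(N/\delta'))$ independent copies of this structure and query every singleton. By Rule 3, all values $f(\{a\})$ with $a\in V_1$ are then known within a factor $\sqrt2$, except with probability $\delta'$. This determines valid classes. We clip them to the allowed range, so a failure does not affect the running time.

Build one more copy. For each seed $t$, let $C$ be its set of live out-neighbors. For each possible highest class $j$, compute its probability, draw $C$ conditioned on it, and query $C$. By the Claim and Rules 1 and 2, the probability-weighted sum of the answers is a 98-estimator of $f(\{t\})$. This costs the out-degree of $t$ times a polylogarithmic factor. ∎

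### A.5 Completing the Proof of Theorem 1

Choose $\delta'$ to be $\delta/2$ divided by a bound on the expected total number of calls to Lemma 4. We analyze the process in which every failed preprocessing step is replaced by a correct one. It differs from the algorithm with probability at most $\delta/2$.

Let $Z_t'$ be (3) with $F_t(A_{x_i})$ in place of $\widehat F_{t,i}$. Its mean over the points $x_i$ is $Z_t$. The function $x\mapsto\mathbf 1\{x<r_t\}F_t(A_x)$ is nonincreasing and is constant on $J_0$. So terms 0 and 1 of $Z'_t$ are each at most its integral over $J_0$, and term $i\ge2$ is at most twice its integral over $J_{i-1}$. Thus $Z'_t\le2Z_t$.

Truncation at $\zeta$ can only lower $F_t(A)$, and it does so by at most $2N\zeta$. Lemmas 2–4 now give
$$\|Y_t\|_2\le98\cdot2\cdot4\,\mathrm{Shap}(t),\qquad0\le\mathrm{Shap}(t)-\mathbb EY_t\le2N\zeta\,\mathbb Er_t=\frac{\varepsilon p_{\min}}{2k}.$$

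If $t$ has an out-edge, (2) gives $\mathrm{Shap}(t)\ge p_{\min}/k$. Otherwise $Y_t=\mathrm{Shap}(t)=0$. In both cases the bias is at most $\varepsilon\,\mathrm{Shap}(t)/2$. Apply Rule 3 with accuracy $\varepsilon/2$ and failure probability $\delta/(2k)$ for each seed. ∎

## B Details From Section 5

### B.1 Proof of Lemma 5

Suppose $z$ is at distance exactly $K-2$ from $x$. With probability at least $\lambda^{-1}(1-1/\lambda)^{\lambda-1}\ge1/(e\lambda)$, the gate of $x$ is the only live gate into its component. Then $t_x$ is at distance $K$ from $z$, the decoys are at distance $K+1$, and no other seed reaches $z$. So $B_g(z)=\{t_x\}$, and (1) gives the lower bound.

Suppose there is no such $z$. Every node that $t_x$ reaches within $K$ steps is then reached within $K-1$ steps, and hence by every decoy within $K$ steps. Also $U(\{t_x\})\le1+\lambda\cdot\lambda^{-1}=2$. Equation (1) gives the upper bound. ∎

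### B.2 Proof of Theorem 2

For finite $K$ it suffices to treat $K=4$ in (a) and $K=5$ in (b). For larger $K$, precede each $x\in X$ by a private path of the required extra length, and attach the gate to the start of that path.

**Part (a), four steps.** Take copies $x^0,x^1,x^2$ of each vertex $x$ of the input graph. Add $(x^0,y^1)$ and $(x^1,y^2)$ whenever $x,y$ are adjacent. Add $(x^0,y^2)$ whenever they are not adjacent, including when $x=y$.

Some node is at distance exactly 2 from $x^0$ if and only if $x$ lies in a triangle. Apply Lemma 5 with $X$ the set of all $x^0$, $\lambda=3\nu$ and $D=\lceil6\rho^2\lambda\rceil$. The network has size $O(\nu^2)$.

**Part (a), Complete termination.** Let $\ell=C\nu$ for a large integer $C$. Take copies $x^0,\dots,x^3$ of each vertex, with sure edges $(x^i,y^{i+1})$ for adjacent $x,y$. Give each $x^3$ sure edges to $\ell$ private leaves. Add $\ell^2$ decoy seeds with sure edges to a hub $o$. For each $x$, add a seed $t_x$, nodes $u_x,w_x$, and

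- sure edges $(t_x,u_x)$, $(w_x,u_x)$ and $(w_x,x^3)$;
- a gate $(u_x,x^0)$ with probability $1/\nu$;
- a *switch* $(o,w_x)$ with probability $1-1/\ell$.

Suppose $x$ lies in a triangle. With probability at least $1/(e\nu\ell)$, its gate is the only live gate and its switch is dead. Then $t_x$ alone reaches the $\ell$ leaves of $x^3$. Hence $\mathrm{Shap}(t_x)\ge1/(e\nu)$.

Suppose $x$ lies in no triangle. Then $t_x$ cannot reach $x^3$. Condition on the gates. A node reached by $t_x$ is shared with all decoys unless the switch of $x$ is dead, so its expected credit in (1) is at most $2/\ell$. A leaf of $y^3$ with $y\ne x$ is shared unless the switches of both $x$ and $y$ are dead, so its expected credit is at most $2/\ell^2$. Summing over $u_x$, the copies and the leaves,
$$\mathrm{Shap}(t_x)\le\frac2\ell+\frac1\nu\Big(4\nu\cdot\frac2\ell+\nu\ell\cdot\frac2{\ell^2}\Big)=\frac{12}{C\nu}.$$
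Factor $\rho$ separates the cases when $C>12e\rho^2$, and again $N=O(\nu^2)$.

**Part (b).** Put $M=\nu^{1/(1-\gamma)}$ and $\ell=\lceil M^{1-2\gamma}\rceil$. Split both vector sets into $\lceil\nu/\ell\rceil$ blocks of size at most $\ell$.

For each pair of blocks, one from each set, build a separate component as in the diameter reduction of [20]. It has a node for each vector $x$ in the first block, each vector $z$ in the second, and each coordinate $i$. It also has two nodes $y,y'$. Its edges are $(x,i)$ when $x_i=1$, $(i,z)$ when $z_i=1$, and all of $(x,y)$, $(y,y')$, $(y',z)$. Some node is at distance exactly 3 from $x$ if and only if $x$ is orthogonal to some $z$ in the component.

Each component has at most $\lambda=O(\ell d)$ nodes, and their total size is $O(\nu^2d/\ell)=O(Md)$. Take
$$D=\big\lceil M(Cd)^{1/(1-2\gamma)}\big\rceil$$
for a large constant $C$. Then $N\le3D$ and $D^{1-2\gamma}\ge CM^{1-2\gamma}d$, so $6(cN^\gamma)^2\lambda\le D$.

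By Lemma 5, the assumed algorithm decides the instance. The total time is $(M+M^{2-2\gamma-\beta})\,\mathrm{poly}(d)=\nu^{2-\Omega(1)}\mathrm{poly}(d)$. ∎

### B.3 Proof of Theorem 3

Counting independent sets in 3-regular graphs is #P-complete [11]. Let $H$ be such a graph on $\nu$ vertices. As in [22], we interpolate using a sink and auxiliary seeds.

Make every vertex of $H$ a seed. For each edge of $H$, add $M$ nodes, each with in-edges from both endpoints and an out-edge to the sink. Add $j+1$ auxiliary seeds with edges to the sink, and let $t$ be one of them. All probabilities are $p$, and all paths have at most two edges.

Put $a=1-p^2$, $b=1-2p^2+p^3$ and $\tau=b/a^2$. Since $b-a^2=p^3(1-p)$, we have $\tau>1$. A set $S\subseteq V(H)$ spanning $e(S)$ edges misses the sink with probability
$$a^{M(3|S|-2e(S))}b^{Me(S)}=a^{3M|S|}\tau^{Me(S)}.$$
Ordering the seeds by independent uniform arrival times [18] gives
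$$\mathrm{Shap}(t)=p\int_0^1(1-px)^j\Phi_M(x)\,dx,\qquad\Phi_M(x)=\sum_S(xa^{3M})^{|S|}(1-x)^{\nu-|S|}\tau^{Me(S)}.$$

The polynomials $(1-px)^j$ with $0\le j\le\nu$ form a basis in degree at most $\nu$. So these $\nu+1$ Shapley values determine $\Phi_M$ through a nonsingular linear system. Evaluating $\Phi_M(x)/(1-x)^\nu$ at $x=1/(1+a^{3M})$ yields $\sum_S\tau^{Me(S)}$.

For $M=0,\dots,|E(H)|$, these sums form a Vandermonde system. Its solution includes the number of sets with $e(S)=0$. All numbers involved have polynomial bit length. ∎

## C Details From Section 6

### C.1 Proof of Lemma 6

Each hybrid is a live-edge graph, so $\mathbb E\bar\chi=u$. Let $h',h_1,h_2,\dots$ be independent pieces. Write $h_I=\bigcup_{i\in I}h_i$ and $u_j=\mathbb E\chi(h_{[j]})$, so that $u_L=u$. We first prove

$$u_{L-i}\le2^i(u+\eta)\qquad(0\le i\le L).\tag{5}$$

Fix $j\ge L/2$. For $I\subseteq[j]$, let $z(I)=\Pr_{h'}[\chi(h_I\cup h')=0]$. Let $\mathcal B$ be the event that $\chi(h_{[j]})=1$ and $z([j])\ge1/2$. Choose $I$ by dropping each index independently with probability $1/(2K)$.

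A member of $\mathcal D$ contained in $h_{[j]}\cup h'$ is covered by $h'$ and at most $K$ other pieces. These are all retained with probability at least $1/2$. On $\mathcal B$ we therefore have $\mathbb E_Iz(I)\ge1/4$, and hence $\Pr_I[z(I)\ge1/8]\ge1/8$.

On the other hand, fix $I$ and $h_I$ with $z(I)\ge1/8$. The event $\chi(h_{[j]})=1$ requires $\chi(h_I\cup h_i)=1$ for every dropped $i$. This has probability at most $(7/8)^{j-|I|}$. Combining the two bounds,
$$\tfrac18\Pr[\mathcal B]\le\mathbb E(7/8)^{j-|I|}=\Big(1-\frac1{16K}\Big)^j\le\frac\eta8.$$

It follows that $u_{j+1}=\mathbb E[1-z([j])]\ge(u_j-\eta)/2$, that is, $u_j+\eta\le2(u_{j+1}+\eta)$. This proves (5) for $i\le L/2$. For larger $i$, it holds because $2^i\eta\ge1$.

Now take two independent uniform hybrids $g,g'$. They choose the same piece in $i\sim\mathrm{Bin}(L,1/L)$ rows. Removing those pieces from $g'$ can only increase $\chi(g')$, and it makes $g'$ independent of $g$. Thus
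$$\mathbb E\bar\chi^2=\mathbb E[\chi(g)\chi(g')]\le u\,\mathbb E\,u_{L-i}\le u(u+\eta)(1+1/L)^L\le e\,u(u+\eta).\qquad∎$$

### C.2 Proof of Lemma 7

For each union of at most $K$ pieces, run breadth-first search from every node with sorted adjacency lists. Store the least path of length at most $K$ between each pair of nodes. For each node and each $j\le K$, also store the least rank of a seed within distance $j$ of it. There are $L^{O(K)}$ unions.

A path with at most $K$ edges in a hybrid lies in the union of at most $K$ of its pieces. So both kinds of query can be answered for a hybrid $g$, or for a single piece, by minimizing over $L^{O(K)}$ stored answers.

A least path in $g\cup P$ between nodes of $P$ splits into edges of $P$ and least paths of $g$ between nodes of $P$. Concatenation respects our order. Hence the Floyd–Warshall algorithm on these at most $K+1$ nodes finds all such least paths of length at most $K$. This decides whether $P$ is first in $g$. Testing all pieces decides whether $P\in\mathcal F$.

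Finally, by considering where a path first meets $P$, we have $s\in B_{g\cup P}(v)$ if and only if $\mathrm{dist}_g(s,y)+\mathrm{dist}_{g\cup P}(y,v)\le K$ for some node $y$ of $P$. So at most $K+1$ rank queries determine $\phi(P,g)$. ∎

### C.3 Proof of Theorem 4

**Scales.** From each non-seed, run $R=O(\log(nK/\delta))$ reverse breadth-first searches, each in a fresh live-edge graph. The number of searches that find a non-seed $a$ within distance $j$ is a sum of independent indicators with mean $R\sigma_j(a)\ge R$. By Chernoff's bound, Phase 0 succeeds with probability at least $1-\delta/3$, in time $O(nNR)$. We assume that it succeeds.

**The mass of $\mathcal F$.** Let $c(P)$ be the probability that $P$ is first in a random piece. Call the array *good* if $c(P)\ge1/(2L)$ for every $P\in\mathcal F$.

A path with smaller $c(P)$ passes the test in a given row with probability at most $1/2$. There are at most $n^{K+1}$ paths, so the array is bad with probability at most $n^{K+1}2^{-L}$. For large $C$, this is below $n^{-K}$, and its sum over all trials is below $\delta/3$.

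The quantity $c(P)\prod_{e\in P}q_e$ is the probability that $P$ is the least path between its ends in a piece. For fixed ends these events are disjoint, and a piece is stochastically contained in $g$. Since $p_e\le Lq_e$, a good array satisfies

$$\sum_{P\in\mathcal F\text{ from }a\text{ to }b,\ |P|\le j}p(P)\le\Gamma\,\pi_j(a,b).\tag{6}$$

**Randomness of the ranks and array.** Fix $t$ and write $\xi=\mathrm{Shap}(t)$. For a walk $P$ from $t$ with $1\le|P|\le K$, let $\psi(P)\le r_t$ be the average of $\phi(P,g)$ over all hybrids. Put $X=\sum_Pp(P)\psi(P)$. By (4), $\mathbb EX=\xi$.

Fix the ranks, and let $P$ end at $v$. Then $\phi(P,g)=\int_0^{r_t}\chi_x(g)\,dx$, where $\chi_x(g)$ indicates that $g$ contains no set $P'\setminus P$ of either of the following kinds:

- $P'$ is a walk from $t$ to $v$ smaller than $P$;
- $P'$ is a walk to $v$, with at most $K$ edges, from a seed of rank at most $x$.

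Lemma 6 gives $\|\bar\chi_x\|_2\le2(\mathbb E\chi_x+\eta)$. By Minkowski's inequality, the norm of $X$ given the ranks is at most
$$2\Big(X_0+\eta r_t\sum_Pp(P)\Big),\qquad X_0=\sum_{v\notin T}\mathbb E_g\Big[\mathbf 1\{t\in B_g(v)\}\min_{s\in B_g(v)}r_s\Big].$$

There are at most $n^K$ paths in the sum. Each has $p(P)\le U(\{t\})\le k\xi$, and $\eta\le n^{-K-1}$ for large $C$. So the bound is at most $2(X_0+r_t\xi)$. Exponential variables are $\sqrt2$-estimators of their means, so $\|X_0\|_2\le\sqrt2\,\xi$ by Rule 1. Therefore

$$\|X\|_2\le4\sqrt2\,\xi.\tag{7}$$

**Randomness of the pools.** Fix the ranks and a good array. For a level-$j$ path $P$ starting at $b$, let
$$c_j(P)=\sum_Qp(Q)\,\psi(QP),$$
where $Q$ ranges over paths from $t$ to $b$ with exactly $K-j$ edges. Only $Q\in\mathcal F$ contribute. Harris's inequality gives $\pi_{K-j}(t,b)\sigma_j(b)\le\sigma_K(t)=U(\{t\})$. With (2) and (6), we obtain for $j<K$

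$$\theta_j(b)\,c_j(P)\le\frac{2\sigma_j(b)}{\Gamma k}\cdot r_t\Gamma\pi_{K-j}(t,b)\le2r_t\xi.\tag{8}$$

For $0\le j\le K$, define
$$M_j=\sum_{\text{level-}j\text{ candidates }(P,\omega)}\omega\,c_j(P)+\sum_{Q\text{ from }t,\ 1\le|Q|<K-j}p(Q)\psi(Q),$$
and put $M_{K+1}=Y_t$. Then $M_0=X$.

For $j<K$, replacing the candidates in $M_j$ by the weighted pool entries gives exactly $M_{j+1}$. To see this, split off the last edge of each $Q$ in $c_j(P)$. Extensions outside $\mathcal F$ contribute zero, because $\mathcal F$ is closed under subpaths. The new zero-length candidates account for the terms with $|Q|=K-j-1$ in the second sum.

The roundings are independent and unbiased. The number of copies of a candidate has variance at most $\omega/\theta_j(b)$. So $M_{j+1}$ has conditional mean $M_j$, and by (8) its conditional variance is at most
$$\sum_{(P,\omega)}\omega\,\theta_j(b)\,c_j(P)^2\le2r_t\xi M_j.$$

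The same mean identity and variance bound hold for $j=K$. There, each candidate at $t$ has weight $p_{tb}\theta_{K-1}(b)\le2\xi$, and $\phi\le r_t$. Thus $(M_j)$ is a martingale, and $Y_t$ has conditional mean $X$ and conditional variance at most $2(K+1)r_t\xi X$.

**Accuracy.** For the analysis, replace $Y_t$ by $X$ when the array is bad. This changes the execution with probability at most $\delta/3$. Now $\mathbb EY_t=\xi$, and (7) with the Cauchy–Schwarz inequality gives
$$\mathbb EY_t^2\le32\xi^2+2(K+1)\,\xi\,\|r_t\|_2\|X\|_2\le(16K+48)\,\xi^2.$$
Apply Rule 3 with failure probability $\delta/(3k)$ for each seed.

**Runtime.** By induction on $j$, the expected total weight in $\Lambda_j(b)$ is the sum of $p(P)$ over paths $P\in\mathcal F$ from $b$ with at most $j$ edges. For a good array this is at most $\Gamma\sigma_j(b)$ by (6), so the expected pool size is at most $2\Gamma^2k$.

For a bad array, the sum is at most $n^K\sigma_j(b)$. This case has probability below $n^{-K}$, so it adds at most $2\Gamma k$ to the expected size.

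Each pool entry is examined once per in-edge of $b$. By Lemma 7, one trial takes $(nN+kN)L^{O(K)}$ expected time. Multiplying by the number of trials proves the theorem. ∎

### C.4 Proof of Proposition 1

Draw a seed order and a live-edge graph. Let $A$ be the set of non-seeds reached by the predecessors of $t$. No live edge leaves $A$, so the marginal contribution of $t$ is the number of non-seeds it reaches in $G-A$.

Conditioning on the order and on $A$ constrains only edges leaving $A$ or the predecessors. The conditional expected contribution is therefore the expected size $I_t(A)$ of a fresh cascade from $t$ in $G-A$. By (2), $0\le I_t(A)\le k\,\mathrm{Shap}(t)$.

Take $R=O(k\varepsilon^{-2}\log(k/\delta))$ independent samples, shared by all seeds. By Chernoff's bound, with probability at least $1-\delta/2$, every average $R^{-1}\sum_iI_t(A_{i,t})$ lies in $(1\pm\varepsilon/3)\mathrm{Shap}(t)$.

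In each sample, label every non-seed by the position of the first seed that reaches it, or by $\infty$ if there is none. Searching from the seeds in order does this in time $O(N)$. Sort each adjacency list by the labels of the heads, and build the sampling tree of Section 3. For every $t$, the edges whose heads avoid $A_{i,t}$ now form a suffix of each list.

Fix $t$, and let $z_i$ be the probability that it has a live edge to a node outside $A_{i,t}$. If all $z_i$ vanish, return 0. Otherwise choose $i$ with probability proportional to $z_i$, and run a cascade in $G-A_{i,t}$ conditioned on such an edge. Its size $X\in[1,n]$ satisfies
$$\Big(\sum_iz_i\Big)\,\mathbb EX=\sum_iI_t(A_{i,t}).$$
The simulation generates only live edges inside the cascade, so it takes $O(\kappa X\log N)$ time.

We estimate $\mathbb EX$ with the stopping rule of [8]. For independent, identically distributed variables in $[0,1]$ with positive mean, the rule samples until their sum reaches a threshold $\Upsilon=O(\varepsilon^{-2}\log(k/\delta))$. Then $\Upsilon$ divided by the number of samples has relative error at most $\varepsilon/3$, with probability at least $1-\delta/(2k)$.

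Applied to $X/n$, the rule simulates cascades of total size $O(n\Upsilon)$ per seed. The two relative errors combine to at most $\varepsilon$. The total time is $\tilde O(RN+\kappa kn\Upsilon)$, and $N\le2\kappa n$, which gives the stated bound. Finally, a subgraph on $x$ nodes has at most $\min\{x^2,N\}\le x\sqrt N$ edges. ∎
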